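\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\title{The deepest point for Markov and Gaussian processes:\\ exact criteria for the degeneracy of\\ band and half-region depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A depth function that vanishes identically cannot single out a deepest point. Chakraborty and Chaudhuri showed that this happens to the band depth for symmetric Feller processes that have a fixed starting point and suitable densities. We determine exactly when it happens, for both the band depth and the half-region depth, in two classes of models. For a continuous strong Markov process with any initial distribution, the criterion is a local zero-one law at a single time. In particular, both depths vanish for every non-deterministic such process with a fixed starting point, with no assumption of symmetry, densities or continuous marginals. For a continuous Gaussian process, or a scale mixture of one, we find the set of points of positive depth for every order of the band depth. The answer is given by the boundedness of the standardized process and by an integer attached to the reproducing kernel Hilbert space. Finally, for every order at least three, we construct a stationary Gaussian process whose band depth is positive everywhere but whose mean is not a deepest point.
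\end{abstract}

\section{Introduction}
\label{sec1}
A common way to define a median for functional data is to maximize a depth function. Two popular choices are the band depth and the half-region depth of L\'opez-Pintado and Romo \cite{LPR09,LPR11}. Both require inequalities to hold at all times simultaneously, and so they may be zero at every point of the function space. One would like to know for which probability models this occurs.

The earlier answers for continuous time processes are sufficient conditions. Chakraborty and Chaudhuri \cite{CC14a} proved that both depths vanish at almost every sample path of a continuous Feller process with a fixed starting point and nonatomic symmetric marginals. In Theorem 2.2 of \cite{CC14b}, which is the result we improve, they considered a continuous Feller process that starts at a fixed point and is symmetric about a curve $a$. They also assumed that it has continuous marginals, and finite dimensional densities that are positive near the center. Their conclusion is that the band depth vanishes identically and that $a$ has half-region depth zero. Kuelbs and Zinn \cite[Proposition 3]{KZ15} showed that the half-region depth vanishes identically if Blumenthal's zero-one law holds at time zero and the marginals at positive times are continuous. They also obtained an exact criterion for sequences of independent variables. Further, they showed that adding an independent random constant with a positive density makes the half-region depth positive (Propositions 1 and 4 there).

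In Section \ref{sec2} we give necessary and sufficient conditions. Theorem \ref{thmM} covers all continuous strong Markov processes. It contains the theorem of \cite{CC14b}, and shows that its assumptions of symmetry, continuous marginals and densities can all be replaced by the requirement that the process is not deterministic. Theorem \ref{thmG} covers all continuous Gaussian processes and fields, together with their scale mixtures. In the Markov case degeneracy does not depend on the order of the band depth. In the Gaussian case it may end at a finite order, which we identify. Section \ref{sec3} applies the criteria to specific models.

The proof in \cite{CC14b} first reduces the problem to the center of symmetry, using the assertion, quoted from \cite{LPR09}, that the finite dimensional band depth is largest there. Our proofs do not use this reduction. In Section \ref{sec4} we show that the assertion can fail for every order at least three, even for nonsingular Gaussian distributions.

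\section{The deepest point}
\label{sec2}
Let $X=\{X_t\}_{t\in[0,1]}$ be a random element of $C[0,1]$, and let $X_i=\{X_{i,t}\}$, $i\ge1$, be independent copies. Inequalities between functions are pointwise. For $x\in C[0,1]$ put
\[
b_j(x)=P\Big(\min_{i\le j}X_{i,t}\le x_t\le\max_{i\le j}X_{i,t}\ \ \forall\,t\Big).
\]
The band depth of order $J\ge2$ and the half-region depth are
\[
BD_J(x)=\sum_{j=2}^Jb_j(x),\qquad HRD(x)=\min\{P(X\le x),\,P(X\ge x)\}.
\]
Now $b_j$ increases with $j$, and $HRD(x)^2\le P(X_1\ge x\ge X_2)\le b_2(x)$ (cf.\ \cite[Proposition 2]{KZ15}). Hence
\begin{equation}\label{chain}
HRD(x)>0\ \Longrightarrow\ BD_J(x)>0\ \Longleftrightarrow\ b_J(x)>0 .
\end{equation}

\subsection{Markov processes}
For a path $w$, let $w^s=\{w_{t\vee s}\}_{t\in[0,1]}$. We call $X$ \emph{strong Markov} if it is adapted to a right continuous filtration $({\cal F}_t)$, and there is a Borel probability kernel $Q$ from $[0,1)\times\mathbb R$ to $C[0,1]$ such that, for every stopping time $\tau\le1$,
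\begin{equation}\label{SM}
P(X^\tau\in\cdot\mid{\cal F}_\tau)=Q_{\tau,X_\tau}(\cdot)\quad\mbox{a.s. on }\{\tau<1\}.
\end{equation}
Time homogeneity is not required. Feller processes with continuous paths have this property (see \cite[Chapter III]{RY91}), and so do Brownian bridges. If $X$ has it, then so do $-X$ and $X-x$ for any $x\in C[0,1]$.

By a \emph{side} we mean a symbol $s+$ with $0\le s<1$, or $s-$ with $0<s\le1$. The neighbourhoods of $s+$ are the intervals $[s,t]$ with $t>s$, and those of $s-$ are the intervals $[t,s]$ with $t<s$. The \emph{germ $\sigma$-field} of a side is $\bigcap_I\sigma(w_t:t\in I)$, where $I$ runs over its neighbourhoods. We call a side \emph{singular} if
\begin{itemize}
\item its germ $\sigma$-field is trivial under the law of $X$, and
\item $P(X=x\mbox{ on }I)=0$ for every $x\in C[0,1]$ and every neighbourhood $I$.
\end{itemize}
The first condition forces $X_s$ to be non-random. For $s+$ the converse holds, which is Blumenthal's law: a germ event $A$ satisfies $\{X\in A\}\in{\cal F}_s$, and so $1_A(X)=Q_{s,X_s}(A)$ a.s.

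\begin{theorem}\label{thmM}
Let $X$ be a strong Markov process in $C[0,1]$ with an arbitrary initial distribution. The following are equivalent.
\begin{enumerate}
\item[(a)] $BD_J\equiv0$ for every $J\ge2$.
\item[(b)] $BD_J\equiv0$ for some $J\ge2$.
\item[(c)] $HRD\equiv0$.
\item[(d)] $X$ has a singular side.
\end{enumerate}
All four statements hold if $X_0$ is non-random and $X$ is not almost surely equal to a fixed function. All four fail if no $X_t$ is non-random.
\end{theorem}

We need two lemmas. The first deals with the difficulty caused by atoms: at each fixed time the process may lie exactly on the curve $x$ with probability close to one.

\begin{lemma}\label{lemside}
Let $X$ be strong Markov, $x\in C[0,1]$ and $I=[s_0,s_1]$ with $s_0<s_1$. Suppose that $P(X=x\mbox{ on }I)$ is either zero or smaller than $P(X_{s_0}=x_{s_0})$. Then, with probability at least $6^{-J}$, there is a $t\in I$ at which the numbers $X_{i,t}-x_t$, $1\le i\le J$, are all positive or all negative.
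\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemside}]
We may take $x=0$. Let $p(t)=P(X_t=0)$. If $p(t)\le2/3$ for some $t\in I$, then $P(X_t>0)$ or $P(X_t<0)$ is at least $1/6$, and we are done. So assume that $p>2/3$ on $I$. By the hypothesis, and after replacing $X$ by $-X$ if necessary,
\begin{equation}\label{leave}
P\big(X_{s_0}=0,\ X_t>0\mbox{ for some }t\in(s_0,s_1)\big)>0 .
\end{equation}
Let $U_s$ be the set of paths that are positive somewhere in $(s,s+\eta)$ for every $\eta>0$. The set $\{(s,w):w\in U_s\}$ is Borel. Define
\[
\Lambda=\{s\in[s_0,s_1):Q_{s,0}(U_s)=1\},\qquad
\alpha(t)=\sup\big(\{s_0\}\cup(\Lambda\cap[s_0,t])\big).
\]
We claim that, for each fixed $t\in(s_0,s_1)$,
\begin{equation}\label{claim}
X>0\mbox{ on }[\alpha(t),t]\quad\mbox{a.s. on }\{X_t>0\}.
\end{equation}

Write $\alpha=\alpha(t)$. We may assume that $\alpha<t$. Fix $q\in(\alpha,t)$. Let $\rho$ be the first zero of $X$ in $[q,1]$, and let $\tau=\inf\{u\ge\rho:X_u>0\}$, with $\inf\emptyset=1$ in both cases. On $\{\tau<1\}$ we have $X_\tau=0$ and $X^\tau\in U_\tau$. By (\ref{SM}), $Q_{\tau,0}(U_\tau)=1$ a.s.\ on this event. If $X_t>0$ and $X$ has a zero in $[q,t]$, then $q\le\tau\le t$. Since $\Lambda\cap[q,t]$ is empty, this has probability zero. Letting $q\downarrow\alpha$, we get $X>0$ on $(\alpha,t]$ a.s.\ on $\{X_t>0\}$.

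Suppose now that $P(X_t>0,X_\alpha=0)>0$. Let $A$ be the set of paths that are positive throughout $(\alpha,\alpha+\eta)$ for some $\eta>0$. This is a germ event at $\alpha+$, so $1_A(X)=Q_{\alpha,X_\alpha}(A)$ a.s. It follows that $Q_{\alpha,0}(A)=1$, and hence $P(X\in A)\ge p(\alpha)>2/3$. By Fatou's lemma, $P(X_u>0)>2/3$ for $u$ slightly larger than $\alpha$. This contradicts $p(u)>2/3$, and (\ref{claim}) is proved.

Let $\Lambda_0$ be a countable dense subset of $\Lambda$. Almost every path has the following property.
\begin{quote}
$(*)$ If $s_0\le s<t<s_1$, $X_s=0$ and $X_t>0$, then $X_\lambda>0$ for some $\lambda\in\Lambda_0\cap(s,t)$.
\end{quote}
Indeed, take a rational $t'\in(s,t)$ with $X_{t'}>0$. By (\ref{claim}), $\alpha(t')$ lies in the open set $\{u\in(s,t):X_u>0\}$. In particular $\alpha(t')>s_0$, so $\alpha(t')$ is in the closure of $\Lambda_0$. This gives $(*)$. By (\ref{leave}), $\Lambda_0$ is not empty.

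Let $E_j$ be the event that $X_1,\ldots,X_j$ are all positive at some common point of $\Lambda_0$, with $E_0$ the sure event. Condition on $X_1,\ldots,X_j$, and on $E_j$ let $\lambda$ be the first such point in a fixed enumeration of $\Lambda_0$. With conditional probability $p(\lambda)>2/3$, we have $X_{j+1,\lambda}=0$ and $X_{j+1}\in U_\lambda$. In that case choose $t\in(\lambda,s_1)$ such that $X_{j+1,t}>0$ and $X_1,\ldots,X_j$ are positive on $[\lambda,t]$. Property $(*)$ for $X_{j+1}$ shows that $E_{j+1}$ occurs. Thus $P(E_J)\ge(2/3)^J$.
\end{proof}

The second lemma rests on the classical device of coupling two copies when they first meet. Parts (i) and (iii) are versions of the known stochastic monotonicity and positive correlation of such processes (cf.\ \cite{KM59,Har77}). We prove them under (\ref{SM}) alone.

\begin{lemma}\label{lemcouple}
Let $X$ be strong Markov, let $X'$ be an independent copy, and let $t<1$. Let $f\ge0$ be a bounded Borel function of the path on $[t,1]$, and put $h(z)=\int f\,dQ_{t,z}$.
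\begin{enumerate}
\item[(i)] If $f$ is nondecreasing, then $h(X_t)=\tilde h(X_t)$ a.s.\ for some bounded nondecreasing $\tilde h\ge0$.
\item[(ii)] If $f$ is measurable for the germ $\sigma$-field at $s-$, where $s>t$, and $X$ and $X'$ almost surely meet in $[t,s)$, then $h(X_t)$ is a.s.\ constant.
\item[(iii)] For finitely many closed intervals $I_k$ and functions $x_k\in C[0,1]$,
\[
P(X\ge x_k\mbox{ on }I_k\ \ \forall\,k)\ge\prod_kP(X\ge x_k\mbox{ on }I_k).
\]
The same holds with $X\le x_k$ in place of $X\ge x_k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemcouple}]
Let $\tau$ be the first time in $[t,1]$ at which $X$ and $X'$ meet, or $1$ if they do not. Let $X''$ equal $X'$ on $[0,\tau]$ and $X$ on $(\tau,1]$. Write $S=(\tau,X_{\cdot\wedge\tau},X'_{\cdot\wedge\tau})$. For a fixed path $X'$, $\tau$ is a stopping time for $X$. So, on $\{\tau<1\}$, the conditional law of $X^\tau$ given $S$ is $Q_{\tau,X_\tau}$. By symmetry, that of $(X')^\tau$ is $Q_{\tau,X'_\tau}$, which is the same. Hence $(S,X'')$ and $(S,X')$ have the same law. Since $X_t$ and $X'_t$ are functions of $S$,
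\begin{equation}\label{couple}
h(X'_t)-h(X_t)=E\{f(X'')-f(X)\mid X_t,X'_t\}\quad\mbox{a.s.}
\end{equation}
In case (ii), $f(X'')=f(X)$ a.s. So the independent variables $h(X_t)$ and $h(X'_t)$ are equal, and therefore constant.

For (i), note that $X\le X''$ on $[t,1]$ when $X_t\le X'_t$. Let $\mu$ be the law of $X_t$. By (\ref{couple}), $h(z)\le h(z')$ for $\mu\otimes\mu$-almost all pairs with $z\le z'$. Let $\tilde h(z')$ be the $\mu$-essential supremum of $h$ on $(-\infty,z']$, taken to be zero if this set is null. Then $\tilde h$ is nondecreasing, and $\tilde h\le h$ a.e.\ by Fubini's theorem. For each rational $q$, the set $A=\{h>q\ge\tilde h\}$ satisfies $\mu(A\cap(-\infty,z'])=0$ for all $z'\in A$, so it is null. Thus $\tilde h=h$ a.e.

For (iii), let $t_1<\cdots<t_n$, and let $f_k,g_k$ be bounded, nonnegative and nondecreasing functions on $\mathbb R$. We show that
\[
E\prod_k(f_kg_k)(X_{t_k})\ge E\prod_kf_k(X_{t_k})\cdot E\prod_kg_k(X_{t_k}).
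\]
For $n=1$ this is Chebyshev's correlation inequality. For $n>1$, the same inequality bounds $E\{(f_ng_n)(X_{t_n})\mid{\cal F}_{t_{n-1}}\}$ from below by the product of the conditional expectations of $f_n(X_{t_n})$ and $g_n(X_{t_n})$. By (i), these are nondecreasing functions of $X_{t_{n-1}}$. We absorb them into $f_{n-1}$ and $g_{n-1}$ and use induction. Applying the inequality repeatedly to indicators gives (iii) with each $I_k$ replaced by a finite subset. Now let these subsets increase to dense ones. The last assertion follows by considering $-X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmM}]
By (\ref{chain}), (a) implies (b), and (b) implies (c).

\emph{(d) implies (a).} As in \cite{CC14a,CC14b,KZ15}, a zero-one law turns a positive probability into one. Fix $x$ and $J$, and let $I_n$ be neighbourhoods of a singular side that decrease to a point. Put ${\cal G}_n=\sigma(X_{i,t}:t\in I_n,\,i\le J)$. For bounded Borel functions $f_i$, independence and reverse martingale convergence give
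\[
E\Big\{\prod_if_i(X_i)\Bigm|{\cal G}_n\Big\}=\prod_iE\{f_i(X_i)\mid X_{i,t},\,t\in I_n\}\longrightarrow\prod_iEf_i(X_i).
\]
So $\bigcap_n{\cal G}_n$ is independent of $(X_1,\ldots,X_J)$, and is therefore trivial. The events of Lemma \ref{lemside} for the intervals $I_n$ decrease to an event in $\bigcap_n{\cal G}_n$ of probability at least $6^{-J}$. Its probability is then one, and $b_J(x)=0$.

\emph{A fixed starting point.} Suppose that $X_0$ is non-random and $X$ is not deterministic. Let $s$ be the largest time such that $X$ is non-random on $[0,s]$. Then $s<1$, and the germ $\sigma$-field at $s+$ is trivial. Let $I$ be a neighbourhood of $s+$. If $x_s\ne X_s$, then $P(X=x\mbox{ on }I)=0$. Otherwise $P(X=x\mbox{ on }I)<1=P(X_s=x_s)$. So Lemma \ref{lemside} applies, and the preceding argument gives (a).

\emph{(c) implies (d).} Call a closed interval $I$ \emph{split} if some $x\in C[0,1]$ satisfies both $P(X\ge x\mbox{ on }I)>0$ and $P(X\le x\mbox{ on }I)>0$. For this it is enough to find Borel sets of paths $A_+$ and $A_-$, both of positive probability, such that $w\ge w'$ on $I$ for all $w\in A_+$ and $w'\in A_-$. Indeed, $A_-$ contains a compact set of positive probability. Its pointwise supremum is continuous by the Arzel\`a--Ascoli theorem, and serves as $x$.

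Assume that no side is singular. We first show that every side has a split neighbourhood. If $X_s$ is random, choose a constant $c$ with $P(X_s>c)>0$ and $P(X_s<c)>0$, and use the continuity of the paths. If the germ $\sigma$-field is trivial, then $P(X=x\mbox{ on }I)>0$ for some $x$ and some neighbourhood $I$, and this $I$ is split. By Blumenthal's law, the only remaining case is a side $s-$ with a nontrivial germ $\sigma$-field. Define
\begin{align*}
\phi(w)&=P(X<w\mbox{ on }(t,s)\mbox{ for some }t<s),\\
\psi(w)&=P(X>w\mbox{ on }(t,s)\mbox{ for some }t<s).
\end{align*}
Both functions are germ measurable, $\phi$ is nondecreasing and $\psi$ is nonincreasing. Also $E\phi(X)=E\psi(X)$. Call this common value $\pi$.

Suppose that $\phi(X)$ or $\psi(X)$ is not a.s.\ constant. Then a set of the form $\{\phi>c\}$ or $\{\psi<c\}$ is an increasing germ event $A$ with $0<P(X\in A)<1$. By Lemma \ref{lemcouple}(i), for each rational $q<s$ we have $P(X\in A\mid{\cal F}_q)=h_q(X_q)$ a.s.\ with $h_q$ nondecreasing. This martingale converges a.s.\ to $1_A(X)$ as $q\uparrow s$ through the rationals. So, for $t$ close enough to $s$, both of the sets
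\begin{align*}
A_+&=\{w:h_q(w_q)>1/2\mbox{ for all rational }q\in[t,s)\},\\
A_-&=\{w:h_q(w_q)<1/2\mbox{ for all rational }q\in[t,s)\}
\end{align*}
have positive probability. Since each $h_q$ is nondecreasing, these sets show that $[t,s]$ is split.

Suppose instead that $\phi(X)=\psi(X)=\pi$ a.s. If $\pi>0$, any $w$ with $\phi(w)=\psi(w)=\pi$ splits $[t,s]$ for $t$ close to $s$. If $\pi=0$, two independent copies a.s.\ meet in $(t,s)$ for every $t<s$. By Lemma \ref{lemcouple}(ii), $P(X\in A\mid{\cal F}_t)=P(X\in A)$ for every germ event $A$ and every $t<s$. Letting $t\uparrow s$ shows that the germ $\sigma$-field is trivial, contrary to our assumption.

Thus every side has a split neighbourhood. By compactness, finitely many split intervals $I_k$, with splitting functions $x_k$, cover $[0,1]$. By Lemma \ref{lemcouple}(iii), the sets $A_+=\bigcap_k\{w\ge x_k\mbox{ on }I_k\}$ and $A_-=\bigcap_k\{w\le x_k\mbox{ on }I_k\}$ have positive probability. Hence $[0,1]$ is split, which means that (c) fails.

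Finally, if no $X_t$ is non-random, no germ $\sigma$-field is trivial, and (d) fails.
\end{proof}

\subsection{Gaussian processes and their scale mixtures}
In this subsection the index set may be any separable metric space $T$. The depths of a continuous function $x$ on $T$ are defined by the same formulas. Let $G$ be a centered Gaussian process on $T$ with continuous paths, and assume that $\sigma_t=(EG_t^2)^{1/2}$ is not identically zero. We consider
\[
X=a+RG,
\]
where $a$ is a continuous function and $R>0$ is a random variable independent of $G$. This includes Gaussian processes ($R=1$) and Student $t$ processes.

Let ${\cal L}$ be the closed linear span of the $G_t$ in $L_2(P)$. The reproducing kernel Hilbert space ${\cal H}$ consists of the functions $t\mapsto E(\zeta G_t)$, $\zeta\in{\cal L}$. With the convention $\inf\emptyset=\infty$, define
\begin{align*}
\|f\|_\sigma&=\inf\{M\ge0:|f_t|\le M\sigma_t\ \ \forall\,t\},\\
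\kappa&=\inf\Big\{k\ge1:\max_{i\le k}|h_i|\ge\sigma\mbox{ for some }h_1,\ldots,h_k\in{\cal H}\Big\}.
\end{align*}

\begin{theorem}\label{thmG}
Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\|G\|_\sigma=\infty$ a.s. In this case $HRD\equiv0$, and $BD_J\equiv0$ for every $J\ge2$.
\item[(b)] $\|G\|_\sigma<\infty$ a.s. In this case $\kappa<\infty$, and for all continuous $x$ and all $J\ge2$,
\begin{align*}
BD_J(x)>0&\iff\|x-a\|_\sigma<\infty\ \mbox{ and }\ J\ge\kappa+1,\\
HRD(x)>0&\iff\|x-a\|_\sigma<\infty\ \mbox{ and }\ h\ge\sigma\mbox{ for some }h\in{\cal H}.
\end{align*}
\end{enumerate}
\end{theorem}

In particular, each of these depths is either identically zero or positive at almost every sample path. So, for these models, degeneracy almost everywhere as in \cite{CC14a} is equivalent to degeneracy everywhere as in \cite{CC14b}.

We use two classical results (see \cite{LT91,Bog98}). By Sudakov's minoration, an almost surely bounded countable family of jointly Gaussian centered variables is totally bounded in $L_2(P)$. By the Cameron--Martin theorem, $G+h$ and $G$ have equivalent laws for every $h\in{\cal H}$.

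\begin{proof}[Proof of Theorem \ref{thmG}]
We may take $a=0$. The function $\sigma$ and the elements of ${\cal H}$ are continuous, so every inequality involved can be checked on a countable dense set. We may thus take $T$ countable. If $\sigma_t=0$, then $X_t=0$ a.s.\ and all of ${\cal H}$ vanishes at $t$. Positive depth and finiteness of $\|x\|_\sigma$ then both require $x_t=0$, so such points can be deleted. After dividing all functions by $\sigma$, we may assume that $\sigma\equiv1$. Now $\|\cdot\|_\sigma$ is the supremum norm, written $\|\cdot\|$.

Let $(g_k)$ be an orthonormal basis of ${\cal L}$, and put $e_k(t)=E(g_kG_t)$. Then $e_k\in{\cal H}$, $\|e_k\|\le1$, and $G_t=\sum_ke_k(t)g_k$ a.s. By Kolmogorov's zero-one law, $P(\|G\|<\infty)$ is zero or one. If it is one, total boundedness gives $t_1,\ldots,t_k$ such that every $G_t$ is within $L_2$-distance $1$ of some $G_{t_i}$. The functions $h_i(t)=2E(G_{t_i}G_t)$ then satisfy $\max_ih_i\ge1$, and $\kappa<\infty$.

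Write the copies of $X$ as $X_i=R_iG_i$, and write $g_{i,k}$ for the coefficients of $G_i$.

\emph{Step 1: sufficiency in (b).} Choose $M$ with $P(\|G\|\le M)>0$. By the Cameron--Martin theorem,
\begin{equation}\label{CM}
P(\|rG-h\|\le rM)>0\quad\mbox{for all }h\in{\cal H},\ r>0 .
\end{equation}
Let $\|x\|<\infty$. Take $h_1,\ldots,h_\kappa$ as in the definition of $\kappa$, and put $h_{\kappa+1}=-\sum_{i\le\kappa}h_i$. At each $t$, these $\kappa+1$ functions sum to zero and one of them has modulus at least one. So their maximum is at least $1/\kappa$ and their minimum is at most $-1/\kappa$. Given $R_i=r_i$, put $\lambda=\kappa(\|x\|+M\max_ir_i)$. If $\|r_iG_i-\lambda h_i\|\le r_iM$ for all $i\le\kappa+1$, then the band of these curves contains $x$. By (\ref{CM}), $b_{\kappa+1}(x)>0$. Similarly, if some $h\in{\cal H}$ satisfies $h\ge1$, we apply (\ref{CM}) to $\pm(\|x\|+rM)h$ and get $HRD(x)>0$.

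\emph{Step 2: positive depth forces $x$ and $G$ to be bounded.} Suppose that $b_J(x)>0$. Fix $r_1,\ldots,r_J>0$ such that, with $V_i=r_iG_i$, the event
\[
F=\Big\{\min_iV_{i,t}\le x_t\le\max_iV_{i,t}\ \ \forall\,t\Big\}
\]
has positive probability. For every $t$ we have $P(F)\le\sum_iP(r_i|g_1|\ge|x_t|)$. Hence $\|x\|<\infty$.

Let $Z_t=(G_{1,t},\ldots,G_{J,t})\in\mathbb R^J$. Call a unit vector an \emph{escape direction} if it is the limit of $Z_{t_n}/|Z_{t_n}|$ along some sequence with $|Z_{t_n}|\to\infty$. For an open subset $O$ of the unit sphere, let $E(O)$ be the event that $O$ contains no escape direction. It is measurable, because it says that $\{Z_t:t\in T\}$ has a bounded intersection with the cone over each member of a countable compact exhaustion of $O$. Escape directions do not change when a bounded function is added to $Z$. So they do not depend on any finite number of the $g_{i,k}$, and $P(E(O))$ is zero or one.

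Let $O_+$ be the set of unit vectors with all coordinates positive. On $F$ we have $\min_iG_{i,t}\le\|x\|/\min_ir_i$ for all $t$. Thus $F\subseteq E(O_+)$, and $P(E(O_+))=1$. The law of $Z$ is invariant under rotations of $\mathbb R^J$, and finitely many rotations of $O_+$ cover the sphere. So almost surely there is no escape direction, that is, $\|G\|<\infty$ a.s. Together with (\ref{chain}), this proves (a).

\emph{Step 3: the band has a positive minimal width on $F$.} Put
\[
W=\frac{\sum_ir_i^{-2}V_i}{\sum_ir_i^{-2}},\qquad D_i=V_i-W,\qquad \Psi(v)=\max_iv_i-\min_iv_i ,
\]
and write $V(t)=(V_{1,t},\ldots,V_{J,t})$. For all $i,s,t$,
\[
E(W_sV_{i,t})=\frac{E(G_sG_t)}{\sum_jr_j^{-2}}=E(W_sW_t).
\]
So the Gaussian processes $W$ and $D=(D_1,\ldots,D_J)$ are independent. Given $D$, the event $F$ confines $W_t$ to an interval of length $\Psi(V(t))$, and this length is a function of $D$. The variable $W_t$ has a normal density bounded by a constant $C$ not depending on $t$. Therefore $P(F\mid D)\le C\inf_t\Psi(V(t))$, and
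\begin{equation}\label{width}
\inf_t\Psi(V(t))>0\quad\mbox{a.s. on }F .
\end{equation}

\emph{Step 4: passage to ${\cal H}$.} By (\ref{width}), there is a $c>0$ such that $F'=\{\inf_t\Psi(V(t))>c\}$ has positive probability. Let ${\cal G}_n=\sigma(g_{i,k}:i\le J,\,k\le n)$ and $V_i^{(n)}=r_i\sum_{k\le n}g_{i,k}e_k$. The set $\{G_t\}$ is totally bounded in $L_2(P)$, so $\sup_t\sum_{k>n}e_k(t)^2\to0$. Also $P(F'\mid{\cal G}_n)\to1_{F'}$ a.s. We can thus fix $n$ such that
\[
\sup_tP\Big(\max_i|V_{i,t}-V^{(n)}_{i,t}|>c/4\Big)<\frac12,\qquad
P\Big(P(F'\mid{\cal G}_n)>\frac12\Big)>0 .
\]
The remainder $V-V^{(n)}$ is independent of ${\cal G}_n$, and $|\Psi(v)-\Psi(v')|\le2\max_i|v_i-v'_i|$. Hence, for each $t$, we have $P(F'\mid{\cal G}_n)<1/2$ a.s.\ on $\{\Psi(V^{(n)}(t))<c/2\}$. Since $T$ is countable, there is an outcome for which $\Psi(V^{(n)}(t))\ge c/2$ for all $t$. For this outcome, the functions $f_i=V_i^{(n)}$ belong to ${\cal H}$ and satisfy
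\[
\max_{i<J}|f_i-f_J|\ge c/4 .
\]
Thus $\kappa\le J-1$, which completes the proof for the band depth.

Finally, suppose that $HRD(x)>0$. Take $J=2$, and choose $r_1,r_2$ such that the event $\{V_1\ge x\ge V_2\}\subseteq F$ has positive probability. By Step 2, $\|x\|<\infty$. By (\ref{width}), $\inf_t(V_{1,t}-V_{2,t})>0$ with positive probability. Step 4 applies with $\Psi(v)=v_1-v_2$, which has the same Lipschitz bound. It gives $f_1,f_2\in{\cal H}$ and $c>0$ with $f_1-f_2\ge c/2$, as required.
\end{proof}

\section{Demonstration of the criteria for some stochastic models}
\label{sec3}
Theorem \ref{thmM} applies to geometric Brownian motions, Bessel processes, and reflected or sticky Brownian motions started at any fixed point. All of these have identically zero depths, whether or not they are symmetric or have atoms. By contrast, a non-deterministic stationary diffusion always has points of positive depth.

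Neither the strong Markov property nor path continuity can be dropped. For a standard normal $\xi$, the process $X_t=t\xi$ is Markov and starts at zero, but $HRD(0)=1/2$. For a Poisson process, $HRD(0)>0$, as noted in \cite{KZ15}.

We next consider a family of processes most of which are not Markov.

\begin{theorem}\label{thmSI}
Let $\{G_t\}_{t\in\mathbb R}$ be a continuous centered Gaussian process with stationary increments, with $G_0=0$ and $\sigma_t>0$ for $0<t\le1$. Let $X=a+RG$ on $T=[0,1]$, and put $\ell=\sup_{t>0}\sigma_t/t$. If $\ell=\infty$, then $HRD$ and all the $BD_J$ vanish identically. If $\ell<\infty$, then $\kappa<\infty$, and for $J>\kappa$ we have $BD_J(x)>0$ if and only if $\sup_{0<t\le1}|x_t-a_t|/t<\infty$.
\end{theorem}

The first case includes fractional Brownian motion with any Hurst index $H\in(0,1)$, since there $\sigma_t=t^H$.

\begin{proof}[Proof of Theorem \ref{thmSI}]
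The function $\sigma$ is continuous and subadditive. So $\sigma_s\le(s/t)\sigma_t+o(1)$ as $t\downarrow0$ for each $s>0$, and hence $\sigma_t/t\to\ell$.

Let $\ell<\infty$. Then $\sigma_t/t$ is bounded away from $0$ and $\infty$ on $(0,1]$. The maximal ergodic inequality, applied to the stationary sequence $2^n|G_{k/2^n}-G_{(k-1)/2^n}|$, $k\ge1$, gives
\[
P\Big(\sup_{k\ge1}\frac{|G_{k/2^n}|}{k/2^n}>\lambda\Big)\le\frac{\ell}{\lambda}.
\]
Letting $n\to\infty$ and then $\lambda\to\infty$, we get $\|G\|_\sigma<\infty$ a.s.

Conversely, let $\|G\|_\sigma<\infty$ a.s. By total boundedness, $u_n=G_{t_n}/\sigma_{t_n}$ converges in $L_2(P)$ to a unit vector $u$ along some sequence $t_n\downarrow0$. The shifts $\Theta_sG_t=G_{s+t}-G_s$ extend to a strongly continuous unitary group on the closed span of $\{G_t\}_{t\in\mathbb R}$. Choose $\delta>0$ such that $E(u\,\Theta_su)\ge3/4$ for $0\le s\le\delta$, and put $m=\lfloor\delta/t_n\rfloor$. Once $u_n$ is within distance $1/4$ of $u$,
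\[
\sigma_{mt_n}\ge E(uG_{mt_n})=\sigma_{t_n}\sum_{k=0}^{m-1}E(u\,\Theta_{kt_n}u_n)\ge m\sigma_{t_n}/2 .
\]
In the limit $\sigma_\delta\ge\delta\ell/2$, so $\ell<\infty$. Theorem \ref{thmG} now gives both assertions.
\end{proof}

The threshold $\kappa+1$ already matters for a Brownian motion $B$ centered by its own average, $X_t=G_t=B_t-\int_0^1B_s\,ds$. Here $\sigma_t^2=t^2-t+1/3\ge1/12$, so case (b) of Theorem \ref{thmG} holds. Every $h\in{\cal H}$ has integral zero, and so vanishes somewhere. On the other hand, for smooth $f$, the projection of $\int_0^1f'\,dB$ on ${\cal L}$ shows that $f-\int_0^1f\in{\cal H}$. So ${\cal H}$ contains $\cos2\pi t$ and $\sin2\pi t$, and $\kappa=2$. Thus $HRD$ and $BD_2$ vanish identically, while $BD_3$ is positive on all of $C[0,1]$.

Every larger threshold also occurs. Let $\gamma$ map $[0,1]$ continuously onto the unit sphere of $\mathbb R^k$, $k\ge2$, and let $G_t=\langle g,\gamma(t)\rangle$ for a standard normal vector $g$. Then ${\cal H}=\{\langle v,\gamma(\cdot)\rangle:v\in\mathbb R^k\}$, and $\kappa=k$.

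Lastly, let $X_t=B_t+\xi\sqrt t$, where $\xi$ is standard normal and independent of $B$. By the law of the iterated logarithm, case (a) holds and all the depths vanish. However, $\xi$ is the almost sure limit of $n^{-1}\sum_{k\le n}2^{k/2}X_{2^{-k}}$. So the germ $\sigma$-field at $0+$ is not trivial, and no side is singular. The Gaussian criterion therefore detects degeneracy in cases where no local zero-one law is available.

\section{Geometric properties of the deepest point}
\label{sec4}
When the depth of a Gaussian process is not degenerate, one expects the mean to be a deepest point. For stationary processes this is part of property P-2G of Nieto-Reyes and Battey \cite{NRB16}. For two of our depths it follows from classical inequalities.

\begin{fact}\label{factmean}
If $X$ is a Gaussian random element of $C[0,1]$, then its mean maximizes both $BD_2$ and $HRD$.
\end{fact}

To see this, take the mean to be zero. The band of $X_1$ and $X_2$ contains $x$ if and only if $|X_1+X_2-2x|\le|X_1-X_2|$. The sum and the difference are independent, so Anderson's inequality, applied conditionally on the difference, gives $b_2(x)\le b_2(0)$. Also, the log-concavity of Gaussian measures gives $HRD(x)^2\le P(X\ge x)P(X\ge-x)\le P(X\ge0)^2$. Both tools can be found in \cite{Bog98}.

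The next theorem shows that Fact \ref{factmean} does not extend to any higher order. Let $B$ be a Brownian motion on $[0,\infty)$, let $Y_s=B_{s+1}-B_s$, and let $\xi$ be an independent standard normal variable. For an integer $N\ge1$, consider the centered stationary Gaussian process
\[
X_t=\xi+Y_{Nt},\qquad 0\le t\le1 .
\]
Its space ${\cal H}$ contains the constants. By Theorem \ref{thmG}, its band depths are positive on all of $C[0,1]$.

\begin{theorem}\label{thmC}
Fix $J\ge3$ and $M>0$, and let $\beta=1+2\sqrt{J-1}/J$, so that $\beta<2$. There are constant functions $c_N$ such that, as $N\to\infty$,
\[
\sup_{\|x\|_\infty\le M}BD_J(x)\le N^{-2+o(1)}\qquad\mbox{and}\qquad BD_J(c_N)\ge N^{-\beta+o(1)} .
\]
Hence, for large $N$, no function within uniform distance $M$ of the mean is a deepest point, and $BD_J$ does not have a unique maximizer.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thmC}]
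Let $(\xi_i,Y_i)$, $i\le J$, be independent copies of $(\xi,Y)$. Fix $\epsilon\in(0,1)$ and $x$ with $\|x\|_\infty\le M$. Condition on $(\xi_1,\ldots,\xi_J)=z$, and let $z^+$ and $z^-$ be the coordinatewise positive and negative parts of $z$. At a fixed time, all $J$ curves are strictly below $x$ with conditional probability at least
\[
\prod_i\Phi(-M-z_i)\ge c\exp\{-(1+\epsilon)|z^+|^2/2\},
\]
where $\Phi$ is the standard normal distribution function and $c=c(\epsilon,M,J)>0$. The same bound with $z^-$ holds for all curves being strictly above $x$. One of $|z^+|^2$ and $|z^-|^2$ is at most $|z|^2/2$. The values at the times $1/N,2/N,\ldots,1$ are conditionally independent. So the conditional probability that the band contains $x$ is at most
\[
\exp\big(-cN\exp\{-(1+\epsilon)|z|^2/4\}\big).
\]
Splitting according to whether $|z|^2\le4(1-\epsilon)\log N$, we obtain
\[
b_J(x)\le\exp(-cN^{\epsilon^2})+P\big(\chi^2_J>4(1-\epsilon)\log N\big)=N^{-2(1-\epsilon)+o(1)} .
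\]
Since $BD_J\le(J-1)b_J$ and $\epsilon$ is arbitrary, the first bound follows.

For the second bound, put
\[
k=J-1,\qquad\theta=\frac{\sqrt k-1}{J},\qquad r=E\max_{0\le s\le1}Y_s+\sqrt{2\log(2N)},\qquad c_N=\theta r .
\]
The Gaussian concentration inequality states that $\max_{[0,1]}Y$ exceeds its mean by $u>0$ with probability at most $e^{-u^2/2}$. A union bound then gives $P(\max_{[0,N]}Y>r)\le1/2$. The process $\bar Y=k^{-1/2}\sum_{i=2}^JY_i$ is a copy of $Y$ independent of the first copy $Y_1$. So, with probability at least $1/4$, we have $Y_1\ge-r$ and $\bar Y\le r$ on $[0,N]$. Suppose in addition that
\[
\xi_1\ge(1+\theta)r\qquad\mbox{and}\qquad\xi_i\le-(k^{-1/2}-\theta)r\quad\mbox{for }2\le i\le J .
\]
Then the first curve is everywhere at least $\theta r$, and the average of the other $k$ curves is everywhere at most $\theta r$. So the band contains $c_N$. Since $0<\theta<k^{-1/2}$ and $r^2\sim2\log N$, the conditions on the $\xi_i$ have probability $N^{-\beta'+o(1)}$, where
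\[
\beta'=(1+\theta)^2+(1-\sqrt k\,\theta)^2=2-\frac{(\sqrt k-1)^2}{J}=\beta .
\]
This proves the second bound. Finally, $BD_J(x)=BD_J(-x)$, so a unique maximizer would have to be the zero function. The two bounds exclude this for large $N$.
\end{proof}

The upper bound in this proof used only the times $1/N,\ldots,1$, and the lower bound remains valid when the process is restricted to them. So, for $J\ge3$ and large $N$, the band depth of an $N$-dimensional Gaussian vector with all correlations equal to $1/2$ is not maximized at its mean. Symmetry and a positive density therefore do not by themselves justify the reduction to the center made in \cite{CC14b}. The conclusion of the theorem there is nevertheless correct, as a special case of Theorem \ref{thmM}.

\end{document}
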